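\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\allowdisplaybreaks

\begin{document}

\title{Counting Versions Backward to Prove the\\ Freshness-Reliability Trade-Off\\ in Age-Based Gossiping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the gossip model of Kaswan and Ulukus, in which $n$ fully-connected nodes track an event through a reliable and an unreliable source, and a reliable packet is preferred unless it lags by more than $G$ versions. All updates follow independent Poisson processes with positive rates. They derived recursions for the long-term expected fraction of unreliable nodes and expected version age, and showed through a sequence of inductions that the former decreases to zero with $G$ while the latter increases. We give a short, self-contained proof of these results. Reading the transmissions backward in time, we find one integer random variable $D$, which does not depend on $G$, such that the fraction is $\P(D>G)$ and the age is a constant plus $\E[D\one{D\le G}]$. The trade-off is read off from these formulas, and the recursions follow by conditioning on one backward step. The proof also shows that moving from $G-1$ to $G$ raises the age by exactly $G$ times the drop in the fraction.
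\end{abstract}

\section{Introduction}

We study the system of \cite{KU}, where the nodes $\mathcal{N}=\{1,\ldots,n\}$ follow an event ($E$) whose version number $V_E(t)$ goes up by one at each update. A reliable source ($R$) and an unreliable source ($U$) send packets carrying the current version to the nodes. Each node stores one packet and gossips copies of it to the other nodes. If node $i$ stores version $V_i(t)$, then its version age \cite{Yates} is $X_i(t)=V_E(t)-V_i(t)$. Its reliability status $S_i(t)$ is $0$ if the packet originated at $R$, and $1$ if it originated at $U$.

The protocol has one parameter, an integer $G\ge0$. On receiving a packet, a node compares it with the stored one:
\begin{itemize}
\item Of two packets with the same status, it keeps the fresher.
\item Of a reliable and an unreliable packet, it keeps the reliable one, unless that one is more than $G$ versions older.
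\end{itemize}
The quantities of interest are the long-term expected fraction of unreliable nodes and the long-term expected version age,
\begin{align}
F(G)&=\lim_{t\to\infty}\frac1n\sum_{i\in\mathcal{N}}\E[S_i(t)],\\
x_1(G)&=\lim_{t\to\infty}\E[X_1(t)].
\end{align}

Kaswan and Ulukus treated $G\in\{0,1\}$ in \cite{KU01} and general $G$ in \cite{KU}; see also the survey \cite{survey}. Their main result, for the fully-connected network with Poisson updates, is that $F$ decreases to zero and $x_1$ increases as $G$ grows \cite[Lemmas~1 and~2]{KU}. Their proof applies the stochastic hybrid system (SHS) method to five test functions, and then carries monotonicity through the five resulting recursions. This takes two double inductions and three single inductions, with three more for the limit. We know of no other proof. In this work, we obtain the trade-off with neither the SHS method nor the recursions, and the existence of the long-term limits comes out of the same argument.

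Tracing Poisson transmissions backward is a classical idea, which goes back to the graphical methods of Harris \cite{Harris}. Maranzatto and Michelen \cite{MM} used it to identify the age of gossip with a first passage percolation time, and noted that it covers version age and multiple sources. Building on this, \cite{MU} rederived the single-source moment recursions by conditioning on the first step, and \cite{MSU} studied packets that degrade as they are forwarded. We borrow the backward view and the first-step conditioning from these works, but need none of their theorems. In \cite{MM,MU,MSU}, a node always keeps the fresher packet. The backward view also applies here because the protocol keeps the larger packet in a fixed total order, which is implicit in the ``best node'' of a set defined in \cite{KU}. Our contribution is the resulting description of all values of $G$ by thresholding a single random variable.

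In the next section, we set up the backward description. We then prove one proposition that gives formulas for $F$ and $x_1$. From it we obtain the recursions of \cite{KU} and, separately, the trade-off with strict inequalities. We end with an exactly solved example.

\section{System Model and Backward Characterization}\label{sec:model}

Throughout, $n\ge1$ and $\lambda,\lambda_E,\lambda_R,\lambda_U>0$ are fixed. The event is updated at rate $\lambda_E$. Each node hears from $R$ at rate $\lambda_R/n$, from $U$ at rate $\lambda_U/n$, and from each other node at rate $\lambda/(n-1)$. These transitions form independent Poisson processes, so almost surely no two are simultaneous. The acceptance rule applies to packets from sources and from nodes alike.\footnote{The age reset for a packet from $U$ is displayed in \cite[(5)]{KU} in its $G=1$ form. The analysis there uses the rule for general $G$, see \cite[(16)]{KU}, as we do.} The initial statuses and ages are arbitrary fixed values, and $M<\infty$ is the largest initial age.

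We identify a packet with its version $v$ and status $s$, and give it the \emph{rank}
\begin{align}
v-\left(G+\tfrac12\right)s.
\end{align}
Distinct pairs $(v,s)$ have distinct ranks, and $(v,0)$ outranks $(v',1)$ exactly when $v'-v\le G$. Thus, the protocol keeps the packet of higher rank, and the rank of a packet never changes. For a nonempty set $A\subseteq\mathcal{N}$, let $S_A$ and $X_A$ be the status and age of the best, i.e., highest ranked, packet stored in $A$. This agrees with the definition in \cite{KU}.

To study the state after a running time $t$, we place the Poisson processes on $(-\infty,0]$, start the system at time $-t$, and observe it at time $0$. This does not change the distribution of the state. Starting with $B=A$, we scan the transitions backward from time $0$ and write down an infinite word:
\begin{itemize}
\item For an event update, we write $\mathsf{E}$.
\item For a transmission from $R$ or $U$ to a node of $B$, we write $\mathsf{R}$ or $\mathsf{U}$, respectively.
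\item For a transmission from a node outside $B$ to a node of $B$, we write $\mathsf{N}$ and add the sender to $B$.
\end{itemize}
Other transitions produce no letter. The scan never asks whether a packet was accepted, so \emph{the word depends neither on $G$ nor on $t$}.

Read backward, the transitions are again independent Poisson processes. Hence, given the scan so far, if $|B|=k$, the next letter is $\mathsf{E}$, $\mathsf{R}$, $\mathsf{U}$ or $\mathsf{N}$ with probability proportional to
\begin{align}\label{eq:rates}
\lambda_E,\quad r_k=\frac{k\lambda_R}{n},\quad u_k=\frac{k\lambda_U}{n},\quad \gamma_k=\frac{k(n-k)\lambda}{n-1},
\end{align}
respectively, where $\gamma_n=0$ also for $n=1$. Let $\Lambda_k$ be the sum of these four rates. The distribution of the word depends on $A$ only through its size, and we write $\P_k$ and $\E_k$ when $|A|=k$. Finally, let
\begin{align*}
Y&=\text{number of $\mathsf{E}$'s before the first letter in $\{\mathsf{R},\mathsf{U}\}$},\\
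Z&=\text{number of $\mathsf{E}$'s before the first $\mathsf{R}$},\\
D&=Z-Y\ge0,
\end{align*}
and let $-T$ be the time of the transition that produces the first $\mathsf{R}$. Note that $T$ is at most the time since $R$ last transmitted to a fixed node of $A$. That time has mean $n/\lambda_R$ and is independent of the event updates. Therefore, $T<\infty$ almost surely and $\E_k[Z]\le n\lambda_E/\lambda_R$.

\section{Reliability and Version Age Analysis}

We first show that $Y$ and $D$ determine the best packet in $A$.

\begin{proposition}\label{prop:main}
Let $|A|=k\ge1$ and $G\ge0$. If $t>T$, then at the observation time,
\begin{align}\label{eq:main}
S_A=\one{D>G},\qquad X_A=Y+D\one{D\le G}.
\end{align}
As $t\to\infty$, the distribution and the expectation of $(S_A,X_A)$ converge to those of the right-hand sides under $\P_k$.
\end{proposition}

\begin{Proof}
Undo the transitions one at a time as the scan passes them. At each stage, call the \emph{pool} the packets then stored in $B$, together with the source packets of the letters $\mathsf{R}$ and $\mathsf{U}$ written so far. Undoing a transmission to a node $j\in B$ replaces the packet of $j$ by the two packets of which it was the better, namely, the previous packet of $j$ and the transmitted packet. Undoing any other transition leaves the pool as it is. Hence, the best packet in the pool never changes, and it is the best packet in $A$ at time $0$.

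Stop after undoing the first $\mathsf{R}$. Its packet is reliable and has version $V_E(-T)$, so no packet then stored in $B$ outranks it. Its only remaining rivals are the packets of the $\mathsf{U}$'s already written, and the first of these is the best. At time $0$, the $\mathsf{R}$ packet has age $Z$ and the first $\mathsf{U}$ packet has age $Y$, so the latter wins exactly when $Z-Y>G$. If no $\mathsf{U}$ has been written, then $D=0$ and the $\mathsf{R}$ packet wins. This proves (\ref{eq:main}).

If $t\le T$, then at most $Z$ event updates have occurred since the start. Thus, $X_A\le M+Z$ for every $t$, and the last claim follows by dominated convergence.
\end{Proof}

Taking $A$ to be a single node, we get
\begin{align}
F(G)&=\P_1(D>G),\label{eq:F}\\
x_1(G)&=\E_1[Y]+\sum_{g=1}^{G}g\,\P_1(D=g).\label{eq:x}
\end{align}
These two formulas are all that the trade-off requires. Before turning to it, we recover the recursions by which \cite{KU} computes $F=a_1$ and $x_1=e_1$. For $-1\le g\le G$, let
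\begin{gather*}
a_k=\P_k(D>G),\qquad b_k=\P_k(Z>G),\\
c_{k,g}=\P_k(Z\le g),\qquad d_{k,g}=\E_k[Z\one{Z\le g}],\\
e_k=\E_k[Y+D\one{D\le G}],
\end{gather*}
so that $c_{k,-1}=d_{k,-1}=0$.

These are the quantities with the same names in \cite{KU}. For $a_k$ and $e_k$, the limits of $\E[S_A]$ and $\E[X_A]$, this is Proposition~\ref{prop:main}. For the others, let $H_g$ be the event that $A$ stores a reliable packet of age at most $g$. In \cite{KU}, $c_{k,g}$ and $d_{k,g}$ are the limits of $\P(H_g)$ and $\E[X_A\mathbf{1}_{H_g}]$, and $b_k$ is the limiting probability that an unreliable packet of age zero outranks all packets in $A$, i.e., that $H_G$ fails. A reliable packet of age at most $G$ outranks every unreliable one, so $H_g=\{S_A=0,X_A\le g\}$. Under (\ref{eq:main}), this event is $\{Z\le g\}$ because $D\le Z$, and on it $X_A=Z$.

\begin{proposition}\label{prop:rec}
For $1\le k\le n$ and $0\le g\le G$, with the terms containing $\gamma_n=0$ omitted,
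\begin{align}
a_k&=\frac{u_kb_k+\gamma_ka_{k+1}}{r_k+u_k+\gamma_k},\label{eq:a}\\
b_k&=\frac{\lambda_E(1-c_{k,G-1})+\gamma_kb_{k+1}}{\lambda_E+r_k+\gamma_k},\label{eq:b}\\
c_{k,g}&=\frac{\lambda_Ec_{k,g-1}+r_k+\gamma_kc_{k+1,g}}{\lambda_E+r_k+\gamma_k},\label{eq:c}\\
d_{k,g}&=\frac{\lambda_E(d_{k,g-1}+c_{k,g-1})+\gamma_kd_{k+1,g}}{\lambda_E+r_k+\gamma_k},\label{eq:d}\\
e_k&=\frac{\lambda_E+u_kd_{k,G}+\gamma_ke_{k+1}}{r_k+u_k+\gamma_k}.\label{eq:e}
\end{align}
\end{proposition}

\begin{Proof}
Delete the first letter of the word, and let $(Y',Z')$ be the counts for what remains. According as the deleted letter is $\mathsf{E}$, $\mathsf{R}$, $\mathsf{U}$ or $\mathsf{N}$, the pair $(Y,Z)$ equals $(Y'+1,Z'+1)$, $(0,0)$, $(0,Z')$ or $(Y',Z')$. The remaining word has distribution $\P_{k+1}$ after $\mathsf{N}$, and $\P_k$ otherwise. Hence, for every $f\ge0$,
\begin{align}\label{eq:step}
\Lambda_k\E_k[f(Y,Z)]={}&\lambda_E\E_k[f(Y+1,Z+1)]+r_kf(0,0)\nonumber\\
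&+u_k\E_k[f(0,Z)]\nonumber\\
&+\gamma_k\E_{k+1}[f(Y,Z)].
\end{align}
For the five expectations defined above, this reads
\begin{align*}
\Lambda_ka_k&=\lambda_Ea_k+u_kb_k+\gamma_ka_{k+1},\\
\Lambda_kb_k&=\lambda_E(1-c_{k,G-1})+u_kb_k+\gamma_kb_{k+1},\\
\Lambda_kc_{k,g}&=\lambda_Ec_{k,g-1}+r_k+u_kc_{k,g}+\gamma_kc_{k+1,g},\\
\Lambda_kd_{k,g}&=\lambda_E(d_{k,g-1}+c_{k,g-1})+u_kd_{k,g}+\gamma_kd_{k+1,g},\\
\Lambda_ke_k&=\lambda_E(e_k+1)+u_kd_{k,G}+\gamma_ke_{k+1}.
\end{align*}
All terms are finite, and rearranging gives (\ref{eq:a})--(\ref{eq:e}).
\end{Proof}

These are equations (13)--(15), (21) and (20) of \cite{KU}. We now prove the two main lemmas of \cite{KU}, under the assumptions of Section~\ref{sec:model} and without using Proposition~\ref{prop:rec}.

\begin{lemma}\label{lem:F}
$F(G)$ is strictly decreasing in $G$, and $\lim_{G\to\infty}F(G)=0$.
\end{lemma}

\begin{Proof}
Let $G\ge1$. If the word begins with $\mathsf{U}$, then $G$ copies of $\mathsf{E}$, then $\mathsf{R}$, we have $D=G$. Hence, by (\ref{eq:F}) and (\ref{eq:rates}),
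\begin{align}\label{eq:dF}
F(G-1)-F(G)=\P_1(D=G)\ge\frac{u_1\lambda_E^G\,r_1}{\Lambda_1^{G+2}}>0.
\end{align}
Since $D$ is finite almost surely, $\P_1(D>G)\to0$.
\end{Proof}

\begin{lemma}\label{lem:x}
$x_1(G)$ is strictly increasing in $G$, from $x_1(0)=\E_1[Y]$ to $\lim_{G\to\infty}x_1(G)=\E_1[Z]$. Moreover, for $G\ge1$,
\begin{align}\label{eq:exchange}
x_1(G)-x_1(G-1)=G\big(F(G-1)-F(G)\big).
\end{align}
\end{lemma}

\begin{Proof}
By (\ref{eq:x}) and (\ref{eq:dF}), both sides of (\ref{eq:exchange}) equal $G\,\P_1(D=G)>0$. The sum in (\ref{eq:x}) is empty for $G=0$ and tends to $\E_1[D]=\E_1[Z]-\E_1[Y]$ as $G\to\infty$.
\end{Proof}

The two extreme ages are computed by taking $f(y,z)=y$ and $f(y,z)=z$ in (\ref{eq:step}), which gives
\begin{align}
\E_k[Y]&=\frac{\lambda_E+\gamma_k\E_{k+1}[Y]}{r_k+u_k+\gamma_k},\label{eq:Y}\\
\E_k[Z]&=\frac{\lambda_E+\gamma_k\E_{k+1}[Z]}{r_k+\gamma_k}.\label{eq:Z}
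\end{align}
These are \cite[(37), (38)]{KU}, i.e., the recursions of \cite{Yates} for a single source of rate $\lambda_R+\lambda_U$ and of rate $\lambda_R$. Between the extremes, (\ref{eq:exchange}) describes the shape of the trade-off. Raising the parameter from $G-1$ to $G$ matters only when $D=G$, and it then exchanges an unreliable packet for a reliable one that is exactly $G$ versions older. The polygonal curve through the points $(F(G),x_1(G))$ is therefore convex, with slopes $-1,-2,-3,\ldots$ as $G$ increases, regardless of $n$ and the rates.

\section{Numerical Results}

We illustrate the results with an example that can be checked by hand. Take $n=2$, $\lambda_E=2$, $\lambda_R=2$, $\lambda_U=4$ and $\lambda=3$. Since $b_k=1-c_{k,G}$, (\ref{eq:c}) gives $b_2=2^{-G-1}$ and $b_1=\frac34\,2^{-G}-\frac16\,3^{-G}$. Then, (\ref{eq:a}) gives
\begin{align}
F(G)=\frac{5}{12}\,2^{-G}-\frac1{18}\,3^{-G}.
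\end{align}
From (\ref{eq:Y}), we have $x_1(0)=\frac12$, and summing (\ref{eq:exchange}) yields
\begin{align}\label{eq:example}
x_1(G)=\frac54-\frac{5(G+2)}{12}\,2^{-G}+\frac{2G+3}{36}\,3^{-G}.
\end{align}
Table~\ref{tab:example} lists the first few values. As a check, solving (\ref{eq:d}) and (\ref{eq:e}) directly at $G=1$ gives $d_{2,1}=\frac14$, $d_{1,1}=\frac{19}{72}$, $e_2=\frac12$ and $e_1=\frac{145}{216}$, while (\ref{eq:Z}) gives $\E_1[Z]=\frac54$. Both agree with (\ref{eq:example}).

\begin{table}[ht]
\caption{The two-node example, rounded from the exact formulas.}
\label{tab:example}
\centering
\begin{tabular}{c|cccccc}
$G$ & $0$ & $1$ & $2$ & $3$ & $4$ & $\infty$\\ \hline
$F$ & $0.361$ & $0.190$ & $0.098$ & $0.050$ & $0.025$ & $0$\\
$x_1$ & $0.500$ & $0.671$ & $0.855$ & $0.999$ & $1.098$ & $1.250$
\end{tabular}
\end{table}

\end{document}
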